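\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{center}
{\LARGE \bf An Elementary Proof of the Local Stable Manifold Theorem for the Bidirectional Discrete-Time Dynamics\\[27pt]}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.}
We give a short proof of Navasca's local stable manifold theorem for the state and costate equations of discrete-time optimal control. Suppose that the Riccati equation has a nonnegative definite stabilizing solution, and that the nonlinear terms are $\cC^r$, $1\le r\le\infty$, and vanish at the origin with their first derivatives. Then the local stable manifold is the graph of a $\cC^r$ function of the state, even when the closed loop matrix is singular. A linear substitution turns the invariance equation into an explicit composition, and one contraction yields the manifold together with its derivatives. For finite $r$ the tools are the chain rule, the Arzel\`a--Ascoli theorem and the Contraction Mapping Principle; no inverse or implicit function theorem is used. For control problems with $\cC^{r+1}$ data we also recover a local solution of the Dynamic Programming Equations.

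\vspace{8pt}
\noindent
{\small \bf AMS numbers: 37D10, 93C55, 93C10, 49L20}

\section{Introduction}

In an infinite horizon optimal control problem, a local solution of the Dynamic Programming Equations (DPE) can be read off from the stable manifold of the Pontryagin equations. In discrete time these equations are bidirectional: they give the next state and the present costate in terms of the present state and the next costate. If zero is a closed loop eigenvalue, they need not define a map in either direction of time, and the stable manifold theorem for maps does not apply.

Navasca \cite[Theorem 4.1]{Na03} obtained a local stable manifold in this case. Her argument follows Kelley \cite{Ke67}. It uses cut-off functions, an implicit equation for the next state, a Lyapunov function, Gronwall estimates and a series along trajectories, and it leaves the $\cC^r$ regularity to a reference. The result can also be reached through the theory of smooth relations of McGehee and Sander \cite{MS96}, or through Chaperon's generating maps \cite{Ch04,Ch08}.

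The shortest earlier route known to us is the method of Irwin \cite{Ir70} (see also \cite{We76,AM06}), which Chaperon extended to correspondences. There one shows that substitution into the dynamics is a $\cC^r$ operator on a Banach space of sequences, inverts the linearized equation on that space, and applies the $\cC^r$ implicit function theorem in Banach spaces. The other common route is Hadamard's graph transform \cite{Sh87}. In its usual form it solves a nonlinear equation at every iteration and needs a second argument for smoothness.

Our proof has none of these steps. It rests on two choices. The first is the unknown. For a system $x^+=p(x,z^+)$, $z=q(x,z^+)$, looking for a graph $z=\psi(x)$ leads to the implicit equation $x^+=p(x,\psi(x^+))$. We look instead for $z^+=\eta(x)$. Then the next state $g(x)=p(x,\eta(x))$ and the graph $\psi(x)=q(x,\eta(x))$ are both explicit, and invariance reads
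\[
\eta=\psi\circ g .
\]
The second is the function space, a $\cC^r$ ball whose modulus of continuity is taken from the data. The chain rule shows that this ball is preserved, so the fixed point is $\cC^r$ from the start. A single inequality then gives the contraction and also shows that every trajectory near the origin lies on the graph. The gain over Irwin's method is that no differential calculus in infinite dimensions has to be proved or quoted. In exchange, we use the finite dimension of the state space.

The ingredients have precedents. Our operator is a variant of the graph transform, and for maps the direct iteration of an invariance equation is classical \cite{Ha82}. Working with the mixed form of the equations is the point of view of \cite{Ch08}. Treating a next-period quantity as a function of the present state is familiar in computational economics \cite{HM90}. Scaling the nonlinear terms and contracting in the supremum norm on a ball of smooth functions is a device of Lanford \cite{La73}; see also \cite{Ll97,Ma26}. It is usually applied with a Lipschitz modulus, so that the last derivative needs separate treatment. What we contribute is the combination of these devices with the substitution (\ref{subst}).

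Section 2 sets up the dynamics and the hypotheses. Section 3 contains two calculus lemmas, and Section 4 proves the theorem for finite $r$. The remaining sections are supplements. Section 5 treats $r=\infty$ and the diagonalized form used in \cite{Na03}, and Sections 6 and 7 derive the Lagrangian property and the local solution of the DPE.

\section{Nonlinear Dynamics}

A prime denotes transposition, and $x,x^+$ stand for $x_k,x_{k+1}$. The motivating problem is to minimize $\sum_{k\ge0}l(x_k,u_k)$ subject to $x^+=f(x,u)$, where $x\in\R^n$, $u\in\R^m$ and
\begin{equation}\label{control}
f(x,u)=Ax+Bu+\cdots,\qquad l(x,u)=\tfrac12x'Qx+\tfrac12u'Ru+\cdots .
\end{equation}
Here $Q$ and $R$ are symmetric, $R>0$, and the dots are terms of higher order. A cross term $x'Su$ in $l$ can be removed by taking $u+R^{-1}S'x$ as the control. Put $W=BR^{-1}B'$. Once $u$ is eliminated, the Pontryagin equations have the form
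\begin{equation}\label{dyn}
\begin{bmatrix}x^+\\ \lambda\end{bmatrix}
=\begin{bmatrix}A&-W\\ Q&A'\end{bmatrix}
\begin{bmatrix}x\\ \lambda^+\end{bmatrix}
+\begin{bmatrix}F(x,\lambda^+)\\ G(x,\lambda^+)\end{bmatrix}.
\end{equation}
A \emph{trajectory} is a sequence $(x_k,\lambda_k)_{k\ge0}$ that satisfies (\ref{dyn}) at every step. We make the same assumptions as \cite[Section 4]{Na03}.

\begin{itemize}
\item[(H1)] $F$ and $G$ are $\cC^r$ near the origin, and they vanish at the origin together with their first derivatives.
\item[(H2)] The Riccati equation
\[
P=Q+A'PA-A'PB(R+B'PB)^{-1}B'PA
\]
has a symmetric solution $P\ge0$ for which the closed loop matrix
\[
M=A+BK,\qquad K=-(R+B'PB)^{-1}B'PA,
\]
has all its eigenvalues in the open unit disc.
\end{itemize}

Condition (H2) is the form in which hyperbolicity enters \cite{Na03}. It holds, for instance, when $Q\ge0$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable \cite{LR95}. The matrices $A$ and $M$ may be singular, and $F,G$ need not come from a Hamiltonian.

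The definition of $K$ gives $RK=-B'PM$, and so $BK=-WPM$. Hence
\begin{equation}\label{ric}
A=(I+WP)M,\qquad P=Q+A'PM .
\end{equation}
The matrix $I+PW$ is invertible, since the product of two nonnegative definite matrices has nonnegative eigenvalues.

\section{Modulus of Continuity Version of the Chain Rule}

Fix an integer $r\ge1$ and a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)\to0$ as $t\to0$. All maps in this section act between open subsets of finite dimensional normed spaces, and derivatives carry the operator norm. Set
\[
\|v\|_\omega=\sup_p|v(p)|+\sup_{p\ne q}\frac{|v(p)-v(q)|}{\omega(|p-q|)},
\qquad
\|u\|_r=\max_{1\le s\le r}\|D^su\|_\omega ,
\]
and let $c=2^r r!$.

\begin{lemma}\label{chain}
Let $u$ and $\gamma$ be $\cC^r$ maps such that $u\circ\gamma$ is defined. Suppose that $\gamma$ is $1$-Lipschitz and that $\|\gamma-L\|_r\le\delta\le1$ for a linear map $L$ with $|L|\le1$. Then
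\[
\|u\circ\gamma\|_r\le(1+c\delta)\|u\|_r .
\]
\end{lemma}

\begin{proof}
We have $\|v\circ\gamma\|_\omega\le\|v\|_\omega$ because $\omega$ is nondecreasing. Also, $\|\cdot\|_\omega$ is submultiplicative for pointwise composition of multilinear maps, as one sees by changing one factor at a time.

Let $1\le s\le r$. By the chain rule, $D^s(u\circ\gamma)$ is a sum of at most $s!$ terms
\[
(D^ku\circ\gamma)(D^{j_1}\gamma,\dots,D^{j_k}\gamma),
\]
one for each partition of the $s$ arguments into blocks, where $j_1,\dots,j_k$ are the block sizes. Write $\gamma=L+(\gamma-L)$ and expand. This gives at most $c$ terms. One of them is $(D^su\circ\gamma)(L,\dots,L)$, of norm at most $\|u\|_r$. Every other nonzero term contains a derivative of $\gamma-L$, and so has norm at most $\delta\|u\|_r$.
\end{proof}

\begin{lemma}\label{complete}
Let $\cB$ be an open ball centered at $0$. The set
\[
\X=\{\eta\in\cC^r(\cB,\R^n):\ \eta(0)=0,\ \|\eta\|_r\le1\}
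\]
is complete for the distance $\sup_{\cB}|\eta-\zeta|$.
\end{lemma}

\begin{proof}
A Cauchy sequence $\eta_j$ has a uniform limit $\eta$. For $1\le s\le r$ the maps $D^s\eta_j$ are bounded by $1$ and share the modulus of continuity $\omega$. By the Arzel\`a--Ascoli theorem they all converge locally uniformly along a subsequence. So $\eta$ is $\cC^r$ with these limits as its derivatives, and the conditions that define $\X$ pass to the limit.
\end{proof}

\section{Local Stable Manifold Theorem for the Bidirectional Dynamics}

In this section $r$ is finite and (H1), (H2) hold. We make a linear substitution, choose norms in which the remaining terms are small, and then prove the theorem.

\subsection{Change of Variables}

Put
\begin{equation}\label{subst}
z=\lambda-Px,\qquad w=(I+PW)(\lambda^+-PMx).
\end{equation}
The map $(x,\lambda^+)\mapsto(x,w)$ is a linear isomorphism, so we may regard $F$ and $G$ as functions of $(x,w)$. By (\ref{ric}), the dynamics (\ref{dyn}) gives
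\begin{align*}
x^+&=Mx-W(\lambda^+-PMx)+F,\\
z&=A'(\lambda^+-PMx)+G=M'w+G,\\
z^+&=\lambda^+-Px^+=w-PF .
\end{align*}
With $a=F-W(I+PW)^{-1}w$, $b=G$ and $e=PF$, this is
\begin{equation}\label{normal}
x^+=Mx+a(x,w),\qquad z=M'w+b(x,w),\qquad z^+=w-e(x,w).
\end{equation}
Conversely, suppose that (\ref{normal}) holds for some $w$. Its first and third equations give $\lambda^+=z^++Px^+=PMx+(I+PW)^{-1}w$. So $w$ is the vector in (\ref{subst}), and the first two equations are (\ref{dyn}). The maps $a,b,e$ are $\cC^r$, they vanish at $0$, and
\begin{equation}\label{vanish}
\partial_xa(0)=0,\qquad Db(0)=0,\qquad De(0)=0 .
\end{equation}

\subsection{Choice of Norms}

Fix $\alpha<1$ larger than the spectral radius of $M$, and set
\[
\delta=\frac{1-\alpha}{c+2},\qquad \epsilon=\frac{\delta}{c+1},\qquad \theta=\alpha+3\epsilon<1 .
\]
Measure $x$ by $\sup_{k\ge0}\alpha^{-k}|M^kx|_2$, where $|\cdot|_2$ is the Euclidean norm. Measure $z$ and $w$ by the same formula with $M'$ in place of $M$. Then $|M|\le\alpha$ and $|M'|\le\alpha$. Pairs $(x,w)$ carry the maximum of the two norms.

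We rescale twice, and neither step affects these two bounds. First multiply the norm of $z$ and $w$ by a large constant, so that $|\partial_wa(0)|<\epsilon/2$. Then multiply both norms by a large constant $N$. This shrinks the unit balls toward the origin and divides the norm of an $s$-th derivative by $N^{s-1}$. By (\ref{vanish}), for large $N$ the closed unit ball of pairs $(x,w)$ lies in the domain of $a,b,e$, and on it all their derivatives of orders $1$ to $r$ have norm at most $\epsilon/2$.

Let $\cB$ and $\cD$ be the open unit balls for $x$ and for $(x,w)$. Define
\[
\omega(t)=t+\frac2\epsilon\,\sup|D^su(p)-D^su(q)|,
\]
where the supremum is over $u\in\{a,b,e\}$, $1\le s\le r$, and $p,q\in\cD$ with $|p-q|\le t$. By uniform continuity, $\omega(t)\to0$ as $t\to0$. With this modulus,
\begin{equation}\label{small}
\|a\|_r,\ \|b\|_r,\ \|e\|_r\le\epsilon\quad\text{on }\cD .
\end{equation}
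In particular $a,b,e$ are $\epsilon$-Lipschitz on $\cD$.

\subsection{The Local Stable Manifold Theorem}

\begin{theorem}\label{main}
Assume {\rm(H1)} with $1\le r<\infty$, and {\rm(H2)}. There are $\cC^r$ maps $\psi:\cB\to\R^n$ and $g:\cB\to\cB$, with
\[
\psi(0)=g(0)=0,\qquad D\psi(0)=0,\qquad |Dg|\le\theta<1,
\]
such that $\phi(x)=Px+\psi(x)$ has the following properties.
\begin{itemize}
\item[(i)] For every $x_0\in\cB$, the sequence $x_k=g^k(x_0)$, $\lambda_k=\phi(x_k)$ is a trajectory of (\ref{dyn}), and it tends to $0$ geometrically.
\item[(ii)] The origin of $\R^{2n}$ has arbitrarily small neighborhoods $U$ such that the trajectories contained in $U$ are exactly the trajectories in {\rm(i)} that start in $U$.
\end{itemize}
Thus the local stable manifold is the $\cC^r$ graph $\lambda=\phi(x)$, that is, $z=\psi(x)$.
\end{theorem}

\begin{proof}
Let $\X$ be the space of Lemma \ref{complete}, with values measured in the norm of $w$. It contains the zero function. For $\eta\in\X$, the map $\gamma(x)=(x,\eta(x))$ is $1$-Lipschitz and sends $\cB$ into $\cD$. Define
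\begin{equation}\label{T}
g=M+a\circ\gamma,\qquad \psi=M'\eta+b\circ\gamma,\qquad T\eta=\psi\circ g+e\circ\gamma .
\end{equation}
The maps $g$ and $\psi$ vanish at $0$ and are $(\alpha+\epsilon)$-Lipschitz. So $g(\cB)\subset\cB$, and $T\eta$ is a $\cC^r$ map on $\cB$ that vanishes at $0$.

\medskip
\noindent\emph{$T$ maps $\X$ into $\X$.}
Apply Lemma \ref{chain} to $\gamma$ with $Lx=(x,0)$, so that $\|\gamma-L\|_r\le1$. By (\ref{small}),
\[
\|a\circ\gamma\|_r,\ \|b\circ\gamma\|_r,\ \|e\circ\gamma\|_r\le(1+c)\epsilon=\delta .
\]
Hence $\|g-M\|_r\le\delta$ and $\|\psi\|_r\le\alpha+\delta\le1$. The same lemma, applied to $g$ with $L=M$, gives
\[
\|T\eta\|_r\le(1+c\delta)(\alpha+\delta)+\delta\le\alpha+(c+2)\delta=1 .
\]

\medskip
\noindent\emph{The basic inequality.}
Let $\eta\in\X$, and let $(x,w),(y,v)\in\cD$ satisfy $y=Mx+a(x,w)$. Put $\hat w=M'v+b(y,v)+e(x,w)$. Then
\begin{align*}
\hat w-T\eta(x)={}&\big[M'(v-\eta(y))+b(y,v)-b(y,\eta(y))\big]\\
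&+\big[\psi(y)-\psi(g(x))\big]+\big[e(x,w)-e(x,\eta(x))\big].
\end{align*}
Since $|y-g(x)|\le\epsilon|w-\eta(x)|$ and $\psi$ is $1$-Lipschitz, we get
\begin{equation}\label{basic}
|\hat w-T\eta(x)|\le(\alpha+\epsilon)|v-\eta(y)|+2\epsilon|w-\eta(x)| .
\end{equation}

\medskip
\noindent\emph{Proof of} (i).
Given $\zeta\in\X$, take $w=\zeta(x)$ and $v=\zeta(y)$. Then $\hat w=T\zeta(x)$, and (\ref{basic}) gives $\sup|T\zeta-T\eta|\le\theta\sup|\zeta-\eta|$. By the Contraction Mapping Principle, $T$ has a fixed point $\eta\in\X$. From now on $g$ and $\psi$ are the $\cC^r$ maps that (\ref{T}) attaches to this $\eta$.

With $T\eta=\eta$, the three formulas (\ref{T}) are the three equations (\ref{normal}) for
\[
w=\eta(x),\qquad z=\psi(x),\qquad x^+=g(x),\qquad z^+=\psi(x^+).
\]
So the sequences in (i) are trajectories, and along them $|z_k|\le|x_k|\le\theta^k|x_0|$. Moreover, (\ref{vanish}) and (\ref{T}) give
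\[
D\psi(0)=M'D\eta(0)=M'D\psi(0)Dg(0).
\]
Thus $|D\psi(0)|\le\alpha|D\psi(0)|$, and $D\psi(0)=0$.

\medskip
\noindent\emph{Proof of} (ii).
Let $U=\{|x|<\rho,\ |z|<\rho\}$, where $\rho\le1$ is so small that (\ref{subst}) gives $|w|<1$ whenever $(x,\lambda)$ and $(x^+,\lambda^+)$ lie in $U$. A trajectory from (i) that starts in $U$ stays in $U$, because $|z_k|\le|x_k|\le|x_0|$.

Conversely, take a trajectory contained in $U$. Apply (\ref{basic}) to $(x,w)=(x_k,w_k)$ and $(y,v)=(x_{k+1},w_{k+1})$. By (\ref{normal}), $\hat w=z_{k+1}+e(x_k,w_k)=w_k$. So the finite number $d=\sup_k|w_k-\eta(x_k)|$ satisfies $d\le\theta d$, and $d=0$. Now (\ref{normal}) gives $x_{k+1}=g(x_k)$ and $z_k=\psi(x_k)$ for all $k$.
\end{proof}

\section{Some Properties}

The two supplements in this section use the implicit function theorem in $\R^n$.

\subsection{Infinitely Smooth Data}

The ball $\cB$ depends on $r$, so the case $r=\infty$ needs the standard step of spreading regularity along trajectories.

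\begin{theorem}\label{smooth}
Assume {\rm(H1)} with $r=\infty$, and {\rm(H2)}. Then the maps $\psi$ and $g$ that Theorem \ref{main} gives for $r=1$ are $\cC^\infty$ on $\cB$.
\end{theorem}

\begin{proof}
Fix $s\ge1$, and let $\phi_s$ be the function that Theorem \ref{main} gives for $r=s$. For small $x$, its trajectory through $(x,\phi_s(x))$ stays in $U$, so $\phi_s(x)=\phi(x)$ by (ii). Thus $\psi$ is $\cC^s$ near $0$.

Suppose that $\psi$ is $\cC^s$ near $g(x_0)$. The continuous function $w=\eta(x)$ solves
\[
w=\psi(Mx+a(x,w))+e(x,w).
\]
The right side is $\cC^s$ near $(x_0,\eta(x_0))$, and its derivative in $w$ has norm at most $2\epsilon<1$. By the implicit function theorem $\eta$ is $\cC^s$ near $x_0$, and hence so are $g$ and $\psi$. Since $g^k(x_0)\to0$ for every $x_0\in\cB$, finitely many such steps reach any point of $\cB$.
\end{proof}

\subsection{The Diagonalized Form}

In \cite{Na03} the theorem is stated for the system
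\[
x^+=Mx+f_\psi(x,x^+),\qquad z=M'z^++h_\psi(x,x^+).
\]
It arises from (\ref{dyn}) by inserting the unknown graph $\lambda=Px+\psi(x)$, so the assertion made there is that of Theorem \ref{main}. One may also read $f_\psi$ and $h_\psi$ as prescribed $\cC^r$ functions that vanish at $0$ with their first derivatives. Solving the first equation for $x^+$ then gives a system (\ref{normal}) with $w=z^+$ and $e=0$, for which (\ref{vanish}) holds. Sections 4.2, 4.3 and 5.1 apply to it unchanged, with $w=z^+$ in place of (\ref{subst}).

\section{Lagrangian Submanifold}

Keep (H1) and (H2). Suppose in addition that (\ref{dyn}) reads $x^+=\nabla_{\lambda^+}\cH$, $\lambda=\nabla_x\cH$ for a function $\cH(x,\lambda^+)$ with $\cH(0,0)=0$. On $\cB$ put
\[
\mu=\phi\circ g,\qquad \ell(x)=\cH(x,\mu(x))-\mu(x)'g(x).
\]
At $(x,\mu(x))$ we have $\nabla_x\cH=\phi(x)$ and $\nabla_{\lambda^+}\cH=g(x)$, by Theorem \ref{main}(i). Therefore $D\ell=\phi'-(\phi\circ g)'Dg$. The sums $\pi_k=\sum_{j=0}^{k-1}\ell\circ g^j$ vanish at $0$, and their derivatives telescope:
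\[
D\pi_k=\phi'-(\phi\circ g^k)'D(g^k).
\]
The right side tends to $\phi'$ uniformly, since $\phi$ is bounded and $|D(g^k)|\le\theta^k$. Hence $\pi_k$ converges to a function $\pi$ with
\begin{equation}\label{pi}
\nabla\pi=\phi,\qquad \pi=\ell+\pi\circ g .
\end{equation}
So $\pi$ is $\cC^{r+1}$, and the stable manifold is Lagrangian, being the graph of a gradient.

\section{Application to Dynamic Programming Equations}

\begin{theorem}
Let $f$ and $l$ in (\ref{control}) be $\cC^{r+1}$, $1\le r\le\infty$, and assume {\rm(H2)}. Near $0$ there are $\pi\in\cC^{r+1}$ and $\kappa\in\cC^r$, vanishing at $0$, such that
\begin{align*}
\pi(x)&=\pi(f(x,\kappa(x)))+l(x,\kappa(x)),\\
0&=D\pi(f(x,\kappa(x)))\,\partial_uf(x,\kappa(x))+\partial_ul(x,\kappa(x)).
\end{align*}
The closed loop dynamics $x^+=f(x,\kappa(x))$ is locally exponentially stable.
\end{theorem}

\begin{proof}
Let $H(x,u,\lambda^+)=(\lambda^+)'f(x,u)+l(x,u)$. Since $\partial_u^2H(0)=R$ is invertible, the equation $\partial_uH=0$ has a $\cC^r$ solution $u^*(x,\lambda^+)$ near $0$, with $u^*(0,0)=0$ and linear part $-R^{-1}B'\lambda^+$. Put $\cH(x,\lambda^+)=H(x,u^*,\lambda^+)$. Its partial gradients are $\nabla_xH$ and $f$, evaluated at $u^*$. So $\cH$ generates a system (\ref{dyn}) that satisfies (H1).

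Take $\pi$ from (\ref{pi}) and set $\kappa(x)=u^*(x,\mu(x))$. Then $f(x,\kappa(x))=g(x)$, which gives the stability and also $\ell(x)=l(x,\kappa(x))$. The first equation is now the second identity in (\ref{pi}). The second equation is $\partial_uH=0$ at $\lambda^+=\mu(x)=\nabla\pi(g(x))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM06} A. Abbondandolo and P. Majer, \emph{On the global stable manifold}, Studia Math. 177 (2006), 113--131; arXiv:math/0506292.

\bibitem{Ch04} M. Chaperon, \emph{Stable manifolds and the Perron--Irwin method}, Ergodic Theory Dynam. Systems 24 (2004), 1359--1394.

\bibitem{Ch08} M. Chaperon, \emph{Invariant manifold theory via generating maps}, C. R. Acad. Sci. Paris, Ser. I 346 (2008), 1175--1180.

\bibitem{HM90} W. J. den Haan and A. Marcet, \emph{Solving the stochastic growth model by parameterizing expectations}, J. Bus. Econom. Statist. 8 (1990), 31--34.

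\bibitem{Ha82} P. Hartman, \emph{Ordinary Differential Equations}, 2nd ed., Birkh\"auser, 1982.

\bibitem{Ir70} M. C. Irwin, \emph{On the stable manifold theorem}, Bull. London Math. Soc. 2 (1970), 196--198.

\bibitem{Ke67} A. Kelley, \emph{The stable, center-stable, center, center-unstable, unstable manifolds}, J. Differential Equations 3 (1967), 546--570.

\bibitem{LR95} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}, Oxford University Press, 1995.

\bibitem{La73} O. E. Lanford III, \emph{Bifurcation of periodic solutions into invariant tori: the work of Ruelle and Takens}, Lecture Notes in Math. 322, Springer, 1973, 159--192.

\bibitem{Ll97} R. de la Llave, \emph{Invariant manifolds associated to nonresonant spectral subspaces}, J. Statist. Phys. 87 (1997), 211--249.

\bibitem{Ma26} L. E. MacDonald, \emph{Locally invariant manifolds and foliations}, arXiv:2604.18202, 2026.

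\bibitem{MS96} R. McGehee and E. Sander, \emph{A new proof of the stable manifold theorem}, Z. Angew. Math. Phys. 47 (1996), 497--513.

\bibitem{Na03} C. Navasca, \emph{Local stable manifold for the bidirectional discrete-time dynamics}, arXiv:math/0309026, 2003.

\bibitem{Sh87} M. Shub, \emph{Global Stability of Dynamical Systems}, Springer, 1987.

\bibitem{We76} J. C. Wells, \emph{Invariant manifolds of non-linear operators}, Pacific J. Math. 62 (1976), 285--293.

\end{thebibliography}

\end{document}
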